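\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\As}{A^\star}
\newcommand{\ks}{k^\star}

\title{\bf\Large Recovering Lifetime Event Dependence from Short Zero-Truncated Windows: A Classification of Non-Decreasing Stratification Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which summaries of an event history can serve as strata when recurrent events are recorded only in a short calendar window, and only for subjects with an event. There are finitely many event types and strata. The stratum is updated at each event by a rule that may change at finitely many ages. Intensities are positive and continuous in age, covariates are discrete, birthdates are independent of the events and cover all ages, and census counts are available. We prove that a non-decreasing rule is identifiable, at all parameter values and for every window length, if and only if it has no \emph{twins}, an easily checked combinatorial pattern. Non-decreasing rules that do not depend on age never have twins. Within that class, windows of any positive length determine the lifetime law even when the rule and the number of strata are unknown. Without twins, a non-iterative procedure estimates cumulative intensities at rate $n^{-1/2}$ and twice continuously differentiable coefficients at rate $n^{-2/5}$. Stratifying by early or late onset creates twins, and the sign of a covariate effect can then be unidentifiable.
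\end{abstract}

\noindent{\it keywords:} Conditional intensity function; Identifiability; Multitype recurrent events; Partially known stratification; Supplementary information.

\section{Introduction}

This work is motivated by the study of mental health-related emergency department (MHED) visits in Chen, Hu, Rosychuk and Zeng (2025), hereafter CHRZ. Their data cover Alberta residents under 18 years old during a seven-year window. A child without a visit in the window appears only in census counts, and visits made before the window are missing. CHRZ ask how the risk of a visit depends on earlier visits. Following Prentice, Williams and Peterson (1981) and Chen, Hu and Rosychuk (2025), they let the intensity depend on the history through a stratum. They allow any finite-valued, non-decreasing stratification, and they propose visits of different severity as a further topic.

For a child born before the window, the stratum is generally unknown, and it may stay unknown whatever is observed. It is therefore not clear that such models can be identified. The consistency result of CHRZ (their Proposition 1) rests on a nonsingularity lemma that is stated without proof. Our aim is to find out which stratifications can be learned from this design, and whether the stratification has to be known in advance.

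We consider rules that compute the next stratum from the current stratum, the event type and the age band. We assume finitely many strata, positive continuous intensities, discrete covariates, and independent birthdates that cover all ages. Theorem 1 classifies the non-decreasing rules: identification holds for all parameter values and window lengths exactly when the rule has no twins. This covers every non-decreasing rule that does not depend on age, with any number of event types. It also shows that some stratifications allowed by CHRZ admit no consistent estimator. Theorem 2 gives a second dichotomy, for age-free rules in which every stratum can lead to every other. Theorem 3 provides an explicit estimator. Theorem 4 shows that an age-free non-decreasing rule can itself be recovered, with no bound on its number of strata.

Incomplete histories have been approached in several ways. Hu and Lawless (1996) supplemented zero-truncated records with population information, and Hu and Rosychuk (2016) fitted marginal models with time-varying coefficients. Marginal models avoid the missing history but do not describe dependence on it (Cook and Lawless, 2007). Hern\'andez-Herrera, Mori\~na and Navarro (2022) imputed the number of earlier episodes. In econometrics the difficulty is called the initial conditions problem (Heckman, 1981).

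The closest theory concerns hidden Markov models. Hsu, Kakade and Zhang (2012) learn them by linear inversion under an assumed rank condition. Allman, Matias and Rhodes (2009) and Sharan et al.\ (2017) obtain identification for generic parameters. For stationary finite-state processes, a sufficiently long block determines the law; see Wieczy\'nski (2026). These results use time homogeneity, whereas here each age has its own unknown intensities. We borrow the inversion idea, which also underlies the signed weights of Bolck, Croon and Hagenaars (2004). The new step is to prove the rank condition at \emph{every} parameter value, and to find the non-decreasing rules for which it can fail. Age-free non-decreasing rules are the partially ordered automata of Brzozowski and Fich (1980), and the use of their triangular structure is standard in Markov chain theory (Ayyer et al., 2015).

Section 2 sets out the model. Section 3 classifies the rules, and Section 4 develops the estimation procedures. Section 5 returns to the MHED study, and Section 6 concludes. All proofs are in the Appendix.

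\section{Notation and Modeling}

Let $\cE$ be a finite set of event types. For age $a\in[0,\As]$, let $N_e(a)$ count a subject's events of type $e$, and put $N=\sum_eN_e$. A \emph{word} $u=e_1\cdots e_r$ is a finite, possibly empty, sequence of types, with length $|u|=r$. The word of an age interval lists the types of its events in order. The \emph{record} of the interval also gives their ages.

A \emph{rule} consists of strata $\cS=\{1,\dots,m\}$, age bands $(b_{j-1},b_j]$ with $0=b_0<\dots<b_J=\As$, and maps $\tau^j_e:\cS\to\cS$. The stratum starts at $S(0)=1$. It moves from $s$ to $\tau_e^j(s)$ at an event of type $e$ in band $j$, and is otherwise constant. The rule is \emph{non-decreasing} if $\tau^j_e(s)\ge s$ always, and \emph{age-free} if $J=1$. We write $\tau_u=\tau_{e_r}\circ\dots\circ\tau_{e_1}$ and omit $j$ when the band is clear. The \emph{attainable} strata of band $j$ form the set $\cS_j=\{\tau^j_u(s):s\in\cS_{j-1},\ u\text{ a word}\}$, where $\cS_0=\{1\}$. For an age-free rule we discard the unattainable strata.

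Given the history, with $S(a-)=s$ and covariates $Z=z$, events of type $e$ have intensity
\begin{equation}\label{model}
\lambda_{s,e}(a\mid z)=\lambda_{0s,e}(a)\exp\{\beta_{s,e}(a)'z\}.
\end{equation}
With one event type this is the model of CHRZ. Our positive results treat one value of $z$ at a time, so they hold for unrestricted $\lambda_{s,e}(a\mid z)$. The form \eqref{model} serves only to define the coefficients. We usually suppress $z$. Table 1 lists some rules and anticipates our conclusions.

\begin{table}[ht]
\centering\small
\caption{Examples of stratification rules}
\begin{tabular}{lll}
\hline\hline
Summary of the history & Structure & Always identifiable\\
\hline
Whether any event has occurred & age-free, non-decreasing & yes\\
Capped counts of each type & age-free, non-decreasing & yes\\
Highest severity so far & age-free, non-decreasing & yes\\
Type of the first event & age-free, non-decreasing & yes\\
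Order in which the types first appeared & age-free, non-decreasing & yes\\
No, early or late onset & non-decreasing, with twins & no\\
Whether the last event was severe & irreducible, with a reset word & yes\\
Parity of the number of events & irreducible, no reset word & no\\
\hline\hline
\end{tabular}
\end{table}

Let $[W_L,W_R]$ be the extraction window and $w=W_R-W_L>0$ its length. A subject born at time $B$ is observed at ages $(C_L,C_R]$, where $C_L=\max(0,W_L-B)$ and $C_R=\min(\As,W_R-B)$. We use three conditions.
\begin{enumerate}[(I)]
\item The $n$ subjects are independent and identically distributed. Given $Z$, the birthdate is independent of the event process.
\item $Z$ takes finitely many values, and the vectors $(1,z')$ span their space. For each $z$, every subinterval of $[W_L-\As,W_R]$ of positive length contains $B$ with positive probability.
\item The intensities are positive and continuous on $[0,\As]$.
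\end{enumerate}
We see $(B,Z)$ and the record in the window for subjects with an event there. The census counts all subjects by birthdate and covariates. Together these sources give the \emph{data law}, the joint law of $B$, $Z$ and the record in the window. A rule is \emph{identifiable} if the data law always determines the intensities at attainable strata.

An age interval $(x,y]$ is fully observed when $B\in[W_L-x,W_R-y]$. By (I) and (II), the data law thus determines the law of the record of every interval shorter than $w$. We call these the \emph{window laws}. Finally, fix a grid $0=t_0<\dots<t_{\ks}=\As$ that contains the band limits and satisfies $t_k-t_{k-2}<w$, with $t_{-1}=0$. Its \emph{blocks} are $I_k=(t_{k-1},t_k]$.

\section{Identifiable Stratification Rules}

For $a$ in band $j$, let $p(a)$ be the vector with entries $p_s(a)=P\{S(a)=s\}>0$, $s\in\cS_j$. Let $M_e(a)$ be the matrix indexed by $\cS_j$ with entry $\lambda_{s,e}(a)$ in position $(s,\tau_e(s))$ and zeros elsewhere. Put $M_u=M_{e_1}\cdots M_{e_r}$. We call the model \emph{separated at $a$} if
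\begin{equation}\label{sep}
\text{the vectors } p(a)'M_u(a),\ u\text{ a word, span }\mathbb R^{\cS_j}.
\end{equation}
Up to a factor, $p(a)'M_u(a)$ is the distribution of the stratum among subjects who have just had the events $u$ in quick succession. Theorem 3 will show that separation at the grid ages suffices for identification and estimation. The problem is to decide when it holds.

\subsection{Non-Decreasing Rules}

Two disjoint nonempty sets $\cT_+,\cT_-\subseteq\cS_j$ are \emph{twins} in band $j$ if every event type either preserves membership in both or leads into neither. Formally, the function $\sigma=I_{\cT_+}-I_{\cT_-}$ on $\cS_j$ satisfies, for each $e$,
\begin{equation}\label{twin}
\sigma\circ\tau_e=\sigma\quad\text{or}\quad\sigma\circ\tau_e=0 .
\end{equation}
In the first case we call $e$ \emph{preserving}.

\begin{theorem}
Assume (I)--(III) and let the rule be non-decreasing. The rule is identifiable for every $w>0$ if and only if no band has twins. More precisely:
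\begin{enumerate}[(i)]
\item In a band without twins, every model is separated at every age.
\item If a band longer than $w$ has twins, two models \eqref{model} with infinitely differentiable baselines and coefficients have the same data law, although a nonzero coefficient at an attainable stratum has opposite signs in them.
\item A band has no twins if one of its attainable strata leads to all the others under the maps of that band. In particular, an age-free rule has no twins.
\item A given model is separated at $a$ if every pair of twins in the band of $a$ has a preserving type $e$ with $\lambda_{\max\cT_+,e}(a)\ne\lambda_{\max\cT_-,e}(a)$.
\end{enumerate}
\end{theorem}

The criterion is easy to check. The preserving types are exactly those that fix $\max\cT_+$, so there are at most $m$ candidates for the set $\cE_0$ of preserving types. For each candidate, join $s$ to $\tau_e(s)$ for all $e\in\cE_0$. Twins exist exactly when, for some candidate, two connected components of this graph avoid the ranges of all the other maps.

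With a single event type, two fixed strata give twins, and so do two strata outside the range of the map. If neither occurs, the attainable strata form one chain, which has no twins by (iii). So with one type, the non-decreasing rules without twins are those that act as a capped count in each band. Several types allow a much richer class.

\subsection{Rules with Cycles}

An age-free rule is \emph{irreducible} if every stratum leads to every other. A \emph{reset word} is a word $u$ for which $\tau_u$ is constant.

\begin{theorem}
Assume (I)--(III) and $w<\As$, and let the rule be age-free and irreducible.
\begin{enumerate}[(i)]
\item If there is a reset word, every model is separated at every age.
\item If there is none, there are $x\in(0,\As)$, $s$, $e$, $c>0$ and smooth models $P^\epsilon$, $0\le\epsilon\le1$, with the following property. For all large $n$, any estimator of $\int_x^{\As}\lambda_{s,e}(a)\,da$ has error at least $cn^{-1/4}$, with probability at least $1/4$, under $P^0$ or under some $P^\epsilon$ with $\epsilon=O(n^{-1/4})$.
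\end{enumerate}
\end{theorem}

\section{Estimation Procedure}

We begin with a known rule and then let the data choose it.

\subsection{Estimation with a Known Stratification Rule}

Let $H_k$ be the record of $I_k$. For a possible entry stratum $r$, let $S^r(a)$, $a\in I_k$, be the stratum obtained by starting from $r$ at age $t_{k-1}$ and applying the rule to $H_k$. This is observable for every $r$.

For a \emph{depth} $L$, let $g_k(H_k)$ be the vector of indicators of the events
\[
\{\text{the word of }(t_k-2^{-l}|I_k|,\,t_k]\text{ is }u\},\qquad 0\le l\le L,\quad |u|<m .
\]
Let $Q_k$ be the matrix with columns $E[g_k(H_k)I\{S(t_k)=s\}]$, one for each stratum attainable at $t_k$. If the model is separated at $t_k$, then $Q_k$ has full column rank for large $L$ (Lemma 2). Let $L_k$ be the least such depth, and with this depth define
\[
\Theta_k=\operatorname{diag}\{p(t_k)\}(Q_k'Q_k)^{-1}Q_k',\qquad v_k=\Theta_{k-1}\,g_{k-1}(H_{k-1}),
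\]
where $g_0=\Theta_0=1$. The signed weights $v_{k,r}$ stand in for the missing stratum. Lemma 2 shows that, whenever each $F(r,H_k)$ is integrable,
\begin{equation}\label{key}
E\,F\{S(t_{k-1}),H_k\}=E\sum_r v_{k,r}\,F(r,H_k).
\end{equation}
The right side involves only two adjacent blocks. Moreover, $p(t_k)$ and $Q_k$ are expectations of the kind on the left. So \eqref{key} carries the weights forward from birth.

Choose a birth interval $\mathcal B_k\subseteq[W_L-t_{k-2},W_R-t_k]$ of positive length. Let $\mathcal C_k$ consist of the $n_k$ subjects with $B\in\mathcal B_k$ and $Z=z$, and put $q_k=P(B\in\mathcal B_k,Z=z)$. These subjects are observed on $I_{k-1}\cup I_k$. Those with no event there all contribute the same term below, and their number is $n_k$ minus the number with an event. The census is thus needed only for $n_1,\dots,n_{\ks}$.

\medskip
\noindent\textbf{Algorithm 1.} Set $\hat\Theta_0=1$. For $k=1,\dots,\ks$, do the following.
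\begin{enumerate}
\item For $i\in\mathcal C_k$, compute $\hat v_{ik}=\hat\Theta_{k-1}g_{k-1}(H_{i,k-1})$. Write
\[
\hat E_kF=n_k^{-1}\sum_{i\in\mathcal C_k}\sum_r\hat v_{ik,r}F(r,H_{ik}).
\]
\item For $a\in I_k$, put $\hat p_s(a)=\hat E_kI\{S^r(a)=s\}$ and
\[
d\hat G_{s,e}(a)=\hat E_k[I\{S^r(a-)=s\}\,dN_e(a)],\qquad d\hat\Lambda_{s,e}(a)=\frac{d\hat G_{s,e}(a)}{\hat p_s(a-)}.
\]
\item If $k<\ks$, let $\hat Q_k$ have columns $\hat E_k[g_k(H_k)I\{S^r(t_k)=s\}]$. Use the least depth $L\le n$ for which $\min_{|x|=1}|\hat Q_kx|>n^{-1/4}$. Form $\hat\Theta_k$ from $\hat p(t_k)$ and $\hat Q_k$.
\end{enumerate}
Quantities that are undefined may be set arbitrarily.

\medskip
For the coefficients we smooth as in Ramlau-Hansen (1983). Let $K$ be a bounded symmetric density on $[-1,1]$, let $K_h=K(\cdot/h)/h$, and put
\[
\hat\lambda_{s,e}(a)=\frac{1}{\hat p_s(a)}\int K_h(x-a)\,d\hat G_{s,e}(x).
\]
Let $\hat\beta_{s,e}(a)$ be the least squares slope of $\log\hat\lambda_{s,e}(a\mid z)$ on $(1,z')$, taken over the values of $z$.

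\begin{theorem}
Assume (I)--(III). Let the rule be arbitrary, and let the model be separated at $t_1,\dots,t_{\ks-1}$ for every $z$.
\begin{enumerate}[(i)]
\item Any model with the same rule and data law has the same intensities at attainable strata.
\item If $a_0>0$ and $p_s(a_0)>0$, the processes
\[
\sqrt n\,\{\hat p_s(a)-p_s(a)\}\quad\text{and}\quad\sqrt n\int_{(a_0,a]}\{d\hat\Lambda_{s,e}(x)-\lambda_{s,e}(x)\,dx\}
\]
converge jointly in $\ell^\infty[a_0,\As]$ to a centered Gaussian process.
\item Suppose also that the intensities are twice continuously differentiable, $nh\to\infty$ and $nh^5\to c<\infty$. Let $a$ be interior to $I_k$, with $p_s(a)>0$. Then $\sqrt{nh}\{\hat\lambda_{s,e}(a)-\lambda_{s,e}(a)\}$ is asymptotically normal, with mean and variance
\[
\frac{\sqrt c\,(p_s\lambda_{s,e})''(a)}{2p_s(a)}\int x^2K(x)\,dx
\qquad\text{and}\qquad
\frac{E[\eta(a)^2\lambda_{S(a-),e}(a)]}{q_k\,p_s(a)^2}\int K(x)^2dx,
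\]
where $\eta(a)=\sum_rv_{k,r}I\{S^r(a-)=s\}$. Under \eqref{model}, $\sqrt{nh}\{\hat\beta_{s,e}(a)-\beta_{s,e}(a)\}$ is asymptotically normal as well.
\end{enumerate}
\end{theorem}

The choice $h\asymp n^{-1/5}$ gives the rate $n^{-2/5}$, which is the usual rate with complete histories. The bandwidths in Proposition 1 of CHRZ give rates slower than $n^{-1/4}$.

\subsection{Estimation with an Unknown Stratification Rule}

Fix $z$. For an age-free non-decreasing rule $R$, let $\cM(R)$ be the set of laws of the lifetime record that follow $R$ with intensities satisfying (III). Let $\cM$ be the union of these sets over all such rules, with any finite number of strata.

Let $X_{k,l}$ list the words of the $2^l$ equal parts of $I_k$, with $X_{0,l}$ constant. Enumerate the countably many events $\{X_{k-1,l}=x,\,X_{k,l}=y\}$ as $F_1,F_2,\dots$, and define
\[
d(P,P')=\sum_{i\ge1}2^{-i}|P(F_i)-P'(F_i)|.
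\]
Let $\hat P(F_i)$ be the relative frequency of $F_i$ in the corresponding cohort $\mathcal C_k$. List the age-free non-decreasing rules in order of their number of strata. Let $\hat R$ be the first rule with $\inf_{P'\in\cM(R)}d(P',\hat P)\le n^{-1/4}$.

\begin{theorem}
Assume (I)--(III) and $P\in\cM$, and let $w>0$ be arbitrary.
\begin{enumerate}[(i)]
\item No other law in $\cM$ has the same window laws as $P$.
\item Up to relabeling, $P$ follows a unique age-free non-decreasing rule with the fewest strata. With probability tending to one, $\hat R$ is this rule. The limits for $\hat p$, $\hat\Lambda$ and $\hat\lambda$ in Theorem 3 remain valid when Algorithm 1 is run with $\hat R$.
\item Two laws in $\cM$ have the same zero-truncated window laws if and only if they have the same lifetime law given $N(\As)>0$.
\end{enumerate}
\end{theorem}

In (iii), the zero-truncated window laws are the window laws conditional on a nonempty record. They are available without a census. Within $\cM$, the census therefore adds one number for each $z$, the lifetime prevalence $P\{N(\As)>0\}$.

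Finiteness of the strata is essential. The proof of Theorem 1(ii) shows that the parity rule is not identifiable for any $w<\As$, and every parity model is a model stratified by the uncapped count.

\section{Implications for the MHED Study}

Here $\As=18$ and $w=7$. The rule used by CHRZ records whether a visit has occurred. It is age-free and non-decreasing, so under (I)--(III) their fitted model is identifiable. Blocks of two years give nine steps in Algorithm 1. Each $\mathcal B_k$ can then be a union of birth years, so annual counts suffice.

Now suppose that visits are mild ($\mathsf m$) or severe ($\mathsf v$). Let the strata be 1 for no visit, 2 for a mild first visit and 3 for a severe first visit. For a child born before the window, no observed record distinguishes 2 from 3 with certainty. Nevertheless, the vectors in \eqref{sep} for the empty word, $\mathsf{mv}$ and $\mathsf{vm}$ have determinant
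\[
p_1\lambda_{2,\mathsf v}\lambda_{3,\mathsf m}\bigl\{(p_1\lambda_{1,\mathsf m}+p_2\lambda_{2,\mathsf m})(p_1\lambda_{1,\mathsf v}+p_3\lambda_{3,\mathsf v})-p_2p_3\lambda_{2,\mathsf m}\lambda_{3,\mathsf v}\bigr\}>0 .
\]
Separation comes from the order of the visits, together with the fact that some children are still in stratum 1.

Age at onset behaves differently. With one event type, let the strata be 1 for no visit, 2 for a first visit by age 5, and 3 for a later first visit. In the band $(5,18]$, the sets $\{2\}$ and $\{1,3\}$ are twins, and the band is longer than the window. By Theorem 1(ii), no estimator of the coefficients is consistent at all parameter values. This stratification is allowed by CHRZ, so their Proposition 1 needs a further restriction. (We disregard their condition that $N(\As)$ be bounded, which no model with positive intensities satisfies.) By Theorems 1(iv) and 3, a particular onset model is still identified if, for each $z$, strata 2 and 3 have different intensities at all grid ages in $(5,18)$.

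\section{Conclusion}

Under (I)--(III), this paper makes three contributions. First, it determines which non-decreasing rules are identifiable from short zero-truncated windows with census counts. Second, it gives a non-iterative estimator for all rules without twins, with the usual complete-data rates. Third, it shows that an age-free non-decreasing rule need not be specified, because the windows determine it.

The results have limitations. They are pointwise in the parameters. A short window suffices because it can contain several events, and such records are rare, so the variances may be large when $w$ is small or $m$ is large. We do not claim that Algorithm 1 is efficient, and we have not studied it numerically. The selector $\hat R$ shows that the rule can be learned, but it is not a practical algorithm. The models also exclude unobserved frailty and differences between birth cohorts.

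Two questions remain open here. One is a combinatorial criterion for rules that are neither non-decreasing nor irreducible. The other is to classify summaries that cannot be updated from the current stratum alone.

\appendix
\section{Proofs of Theorems 1--4}

\subsection{Four lemmas}

\begin{lemma}
Fix an age $a$ in band $j$. The vectors $p(a)'M_u(a)$ with $|u|<m$ span the same space as those for all words. If the rule is non-decreasing and the model is not separated at $a$, the band has twins such that $\lambda_{\max\cT_+,e}(a)=\lambda_{\max\cT_-,e}(a)$ for every preserving $e$.
\end{lemma}

\begin{proof}
Omit $a$. The first claim is a classical argument for weighted automata (Sch\"utzenberger, 1961). Let $D_r$ be the span of the $p'M_u$ with $|u|\le r$. Then $\dim D_0=1$ and $D_{r+1}=D_r+\sum_eD_rM_e$. So the sequence is constant once two terms agree, and hence from $r=m-1$ on.

If separation fails, $V=\{\delta:p'M_u\delta=0\text{ for all }u\}$ is nonzero, and $M_eV\subseteq V$ for each $e$. Note that
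\[
(M_e\delta)(s)=\lambda_{s,e}\,\delta\{\tau_e(s)\}.
\]
Let $U_k$ be the space of vectors on $\cS_j$ that vanish at all $s>k$. Since $\tau_e(s)\ge s$, we have $M_eU_k\subseteq U_k$. Take the least $k$ with $V\cap U_k\neq\{0\}$. As $V\cap U_{k-1}=\{0\}$, the space $V\cap U_k$ is a line, spanned by some $\delta$ with $\delta(k)\ne0$. This line is invariant under every $M_e$. Hence there are numbers $\chi_e$ with
\begin{equation}\label{eig}
\lambda_{s,e}\,\delta\{\tau_e(s)\}=\chi_e\,\delta(s)\qquad\text{for all }s\in\cS_j .
\end{equation}
Taking $s=k$ gives $\chi_e=\lambda_{k,e}I\{\tau_e(k)=k\}\ge0$.

Let $\sigma=\operatorname{sign}\delta$. By \eqref{eig}, $\sigma\circ\tau_e=\sigma$ if $\chi_e>0$, and $\sigma\circ\tau_e=0$ if $\chi_e=0$. Since $p'\delta=0$ and $p$ is positive, $\sigma$ takes both signs. So $\cT_\pm=\{\sigma=\pm1\}$ are twins. A preserving $e$ maps $\max\cT_\pm$ into $\cT_\pm$ and cannot decrease it, so it fixes both maxima. By \eqref{eig}, both intensities equal $\chi_e$.
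\end{proof}

\begin{lemma}
If the model is separated at $t_k$, then $Q_k$ has full column rank for large $L$. Identity \eqref{key} holds at any depth for which $Q_{k-1}$ has full column rank.
\end{lemma}

\begin{proof}
Let $u=e_1\cdots e_r$ and $\Delta=2^{-l}|I_k|$. Start from stratum $s_0$ at age $t_k-\Delta$, and put $s_i=\tau_{e_i}(s_{i-1})$. The density of the word $u$ at ages $x_1<\dots<x_r$ in $(t_k-\Delta,t_k]$ is $\prod_i\lambda_{s_{i-1},e_i}(x_i)$, multiplied by a survival factor $1+O(\Delta)$. The set of such ages has volume $\Delta^r/r!$. By continuity, the row of $Q_k$ indexed by $(l,u)$, multiplied by $r!\,\Delta^{-r}$, converges to $p(t_k)'M_u(t_k)$ as $l\to\infty$. The limits with $|u|<m$ have full rank by Lemma 1. So do the rows for large $l$.

Given $S(t_{k-1})$, the record $H_k$ is independent of the past. Therefore
\[
E[g_{k-1}(H_{k-1})F(r,H_k)]=Q_{k-1}f_r,\quad\text{where } f_r(s)=E[F(r,H_k)\mid S(t_{k-1})=s].
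\]
Since $\Theta_{k-1}Q_{k-1}=\operatorname{diag}\{p(t_{k-1})\}$, multiplying by row $r$ of $\Theta_{k-1}$ gives $E[v_{k,r}F(r,H_k)]=p_r(t_{k-1})f_r(r)$. Summing over $r$ proves \eqref{key}.
\end{proof}

Call the points $t_{k-1}+i2^{-l}|I_k|$ in the interior of $I_k$ \emph{dyadic}. For $x<y$ in the same block and $s$ attainable at $x$, write
\[
\gamma_{s,e}(x,y)=P\{\text{the word of }(x,y]\text{ is }e\mid S(x)=s\}.
\]
By (III),
\begin{equation}\label{lim}
\lambda_{s,e}(x)=\lim_{y\downarrow x}\frac{\gamma_{s,e}(x,y)}{y-x}.
\end{equation}

\begin{lemma}
Let $P,P^{(1)},P^{(2)},\dots$ follow the same rule. Suppose that $P$ is separated at $t_1,\dots,t_{\ks-1}$ and that $d(P^{(\nu)},P)\to0$. Then $\gamma^{(\nu)}_{s,e}(x,y)\to\gamma_{s,e}(x,y)$ for all dyadic $x<y$ in the same block and all attainable $s$.
\end{lemma}

\begin{proof}
The pair $(X_{k-1,l},X_{k,l})$ takes countably many values, and its probability function converges pointwise. By Scheff\'e's lemma, its law converges in total variation.

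Use the depths $L_k$ of $P$ for all the laws. We show by induction that $\Theta^{(\nu)}_{k-1}$ is defined for large $\nu$ and converges to $\Theta_{k-1}$. This is trivial for $k=1$. Suppose it holds for $k$. The vector $g_{k-1}$ is a function of $X_{k-1,l}$ for every $l\ge L_{k-1}$. By \eqref{key}, the expectation of every bounded function of $(S(t_{k-1}),X_{k,l})$ converges. This includes the entries of $p(t_k)$ and $Q_k$. For $k<\ks$ the matrix $Q_k$ has full column rank, so $\Theta_k^{(\nu)}\to\Theta_k$.

For large $l$, the numerator and the denominator of $\gamma_{s,e}(x,y)$ are expectations of the same kind. The denominator has a positive limit.
\end{proof}

\begin{lemma}
Let the rule be arbitrary, let $x$ be interior to band $j$, and let $\pi$ be a positive probability vector on $\cS_j$. There are positive, infinitely differentiable intensities that equal $1$ on $[x,\As]$ and give $p(x)=\pi$.
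\end{lemma}

\begin{proof}
Consider the positive smooth intensity families that equal $1$ near each band limit and near $[x,\As]$. Let $\Pi$ be the set of vectors $p(x)$ that they produce.

The set $\Pi$ is convex, by the averaging device of Derman and Strauch (1966). Given two families $\lambda^1,\lambda^2$ and $\theta\in(0,1)$, put $\bar p=\theta p^1+(1-\theta)p^2$ and
\[
\bar\lambda_{s,e}=\{\theta p^1_s\lambda^1_{s,e}+(1-\theta)p^2_s\lambda^2_{s,e}\}/\bar p_s ,
\]
with $\bar\lambda_{s,e}=1$ where $s$ is unattainable. This family is in the same class. Also $\bar p$ solves its forward equations, so $\bar p$ gives its stratum probabilities.

The closure of $\Pi$ contains the point mass at each $s\in\cS_j$. To see this, take a sequence of moves from $1$ to $s$, each of which changes the stratum. Assign to them successive disjoint intervals in the appropriate bands, before $x$. Give the intensity of each move an integral of at least $C$ over its own interval. Make the total integral over $[0,x]$ of everything else at most $1/C$. Then $p_s(x)\to1$ as $C\to\infty$.

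So $\Pi$ is a convex dense subset of the simplex, and it therefore contains the relative interior.
\end{proof}

\subsection{Proof of Theorem 3}

(i) Equal data laws give $d=0$. Apply Lemma 3 to a constant sequence. By \eqref{lim}, the intensities agree at all dyadic points, and by continuity everywhere.

(ii) For fixed depths, consider the variables
\begin{equation}\label{class}
I(i\in\mathcal C_k)\,g\,I\{S^r(a)=s\}\quad\text{and}\quad I(i\in\mathcal C_k)\,g\int_{t_{k-1}}^aI\{S^r(x-)=s\}\,dN_e(x),
\end{equation}
indexed by $a\in I_k$, where $g$ is an entry of $g_{k-1}$. Counting entries into and exits from $s$ shows that each is a difference of nonnegative non-decreasing processes bounded by $1+N(\As)$. This bound has all moments, because the intensities are bounded.

For such a process $Y$, choose $O(\epsilon^{-2})$ points between which the continuous function $a\mapsto E\{Y(t_k)Y(a)\}$ increases by at most $\epsilon^2$. Consecutive points give brackets of $L^2$ size at most $\epsilon$. A class with a finite $L^2$ bracketing integral is Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.6). So the sample means of \eqref{class} converge jointly at rate $n^{-1/2}$ to a Gaussian process. This holds jointly with $n_k/n$ and with the finitely many bounded sample means that enter $\hat Q_k$.

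Suppose that $\hat\Theta_{k-1}$ is asymptotically linear at rate $n^{-1/2}$, as is trivial for $k=1$. Each of $\hat p_s$, $\hat G_{s,e}$ and $\hat Q_k$ is bilinear in $\hat\Theta_{k-1}$ and a cohort mean. By \eqref{key}, their limits are $p_s$, $\int p_s\lambda_{s,e}$ and $Q_k$. Hence they are asymptotically linear too, uniformly in $a$.

The map $Q\mapsto\min_{|x|=1}|Qx|$ is Lipschitz. Its value at $\hat Q_k$ is thus $O_p(n^{-1/2})$ for each $L<L_k$, and it has a positive limit for $L=L_k$. So the selected depth is $L_k$ with probability tending to one. The matrix $\Theta_k$ is a smooth function of $(p(t_k),Q_k)$ at full rank, which completes the induction.

On $[a_0,\As]$, the function $p_s$ is Lipschitz and bounded away from zero. The total variation of $\hat G_{s,e}$ is below a constant with probability tending to one. On integrators $G$ of uniformly bounded variation, the map $(f,G)\mapsto\int f\,dG$ is Hadamard differentiable at every pair with $f$ of bounded variation (van der Vaart and Wellner, 1996, Lemma 3.9.17). The delta method, applied in each block with $f=1/p_s$, proves (ii).

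(iii) The numerator of $\hat\lambda_{s,e}(a)$ is linear in $\hat\Theta_{k-1}$. Its coefficients are means of nonnegative variables with bounded expectations, so they are $O_p(1)$. Replacing $\hat\Theta_{k-1}$ and $\hat p_s(a)$ by their true values therefore changes the estimator by $O_p(n^{-1/2})$, which is negligible. The numerator becomes the cohort mean of
\[
\xi=\int K_h(x-a)\,\eta(x)\,dN_e(x),
\]
where $\eta$ is bounded and predictable. By \eqref{key}, $E\xi=\int K_h(x-a)p_s(x)\lambda_{s,e}(x)\,dx$. Taylor expansion gives the stated mean.

The number of events in $[a-h,a+h]$ is stochastically dominated by a Poisson variable with mean $O(h)$. So pairs of distinct events contribute $O(1)$ to $E\xi^2$, and $E|\xi|^3=O(h^{-2})$. It follows that
\[
h\operatorname{Var}\xi\longrightarrow E[\eta(a)^2\lambda_{S(a-),e}(a)]\int K^2 .
\]
This limit is positive because $E\eta(a)=p_s(a)>0$. Condition on the birthdates and covariates. Then $n_k/n\to q_k$ almost surely, and the Lyapunov ratio is $O\{(nh)^{-1/2}\}$. This proves normality. The cohort means for different $z$ are conditionally independent, so the delta method gives the claim for $\hat\beta$. \qed

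\subsection{Proof of Theorem 1}

Parts (i) and (iv) follow from Lemma 1. For (iii), let $s_0$ lead to all attainable strata, and suppose that $\sigma$ satisfies \eqref{twin}. Then $\sigma\{\tau_u(s_0)\}\in\{0,\sigma(s_0)\}$ for every $u$. So $\sigma$ cannot take both signs.

For (ii), let band $j$ have twins and choose $x\in(b_{j-1},b_j-w)$. Choose a positive $\pi$ with $\pi(\cT_+)=\pi(\cT_-)$, and take baselines $\lambda_{0s,e}$ from Lemma 4. Put $\sigma=0$ outside $\cS_j$. Let $\phi\ge0$ be smooth, not identically zero, and supported in $(x+w,b_j)$. Define $P^+$ and $P^-$ by
\[
\lambda^\pm_{s,e}(a\mid z)=\lambda_{0s,e}(a)\exp\{\pm\phi(a)\sigma(s)z_1\},
\]
where $z_1$ is the first covariate. (If there are no covariates, put $z_1=1$; the baselines then differ.) The two models give the same law to the record of $(0,x+w]$.

Now consider $(x,\As]$. On $(x,b_j]$ the intensities depend on the stratum only through $\sigma(S)$, and after $b_j$ they all equal $1$. By \eqref{twin}, an event of type $e$ in $(x,b_j]$ multiplies $\sigma(S)$ by a constant that depends only on $e$. Hence the record of $(x,\As]$ under $P^+$, given $\sigma\{S(x)\}=c$, has the same law as under $P^-$, given $\sigma\{S(x)\}=-c$. The distribution of $\sigma\{S(x)\}$ is symmetric and is the same in both models. So the record of $(x,\As]$ has the same law in both.

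Every observation window has length at most $w$, so it lies in $(0,x+w]$ or in $(x,\As]$. The data laws are therefore equal, while the coefficients of $z_1$ are $\pm\phi\sigma$. The argument also allows $\sigma\circ\tau_e=-\sigma$, which covers the parity rule.

The main assertion follows from (i), (ii) and Theorem 3(i). \qed

\subsection{Proof of Theorem 2}

(i) Follow a reset word by a word leading to $s$. This gives a word $u$ with $\tau_u\equiv s$, and $p(a)'M_u(a)$ is a positive multiple of the $s$th unit vector.

(ii) We use an argument of Friedman (1990). Let $\pi$ be the stationary distribution of the chain that applies a uniformly chosen map $\tau_e$. It is positive by irreducibility, and
\begin{equation}\label{stat}
\pi(X)=|\cE|^{-1}\sum_e\pi(\tau_e^{-1}X)\qquad\text{for all }X\subseteq\cS .
\end{equation}
Call $X$ collapsible if some $\tau_u$ is constant on it. Preimages of collapsible sets are collapsible. Take a collapsible $X$ of maximal mass. By \eqref{stat}, each $\tau_e^{-1}X$ has the same mass. By induction, so has each $\tau_u^{-1}X$. As there is no reset word, $X\neq\cS$. Thus $\delta=I_X-\pi(X)$ is positive on $X$, and
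\begin{equation}\label{bal}
\sum_r\pi_r\,\delta\{\tau_u(r)\}=0\qquad\text{for every word }u .
\end{equation}

Choose $x\in(0,\As-w)$, and let $P^0$ be given by Lemma 4, with no covariate effects. Let $\phi\geq0$ be smooth, not identically zero, and supported in $(x+w,\As)$. Obtain $P^\epsilon$ by multiplying the intensities by $\exp\{\epsilon\phi(a)\delta(s)\}$. Write $S^r$ for the stratum path started from $r$ at age $x$. Under $P^0$, the record of $(x,\As]$ consists of independent unit-rate Poisson processes. Its likelihood ratio under $P^\epsilon$ is
\[
\ell(\epsilon)=\sum_r\pi_r\exp\Bigl[\epsilon\int\phi(a)\,\delta\{S^r(a-)\}\,dN(a)-|\cE|\int\bigl(e^{\epsilon\phi(a)\delta\{S^r(a)\}}-1\bigr)da\Bigr].
\]
We have $\ell(0)=1$, and $\ell'(0)=0$ by \eqref{bal}. For $\epsilon\le1$, $|\ell''(\epsilon)|\le C^{1+N(\As)-N(x)}$ for a constant $C$, and this bound is square integrable under $P^0$. So the $\chi^2$ divergence between the two laws of this record is at most $C'\epsilon^4$.

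The two laws agree on $(0,x+w]$, and every window lies in one of these two intervals. The divergence for the data of $n$ subjects is thus at most $(1+C'\epsilon^4)^n-1$. Take $\epsilon=c_1n^{-1/4}$ with $c_1$ small. Then the divergence is at most $1$, so the total variation distance is at most $1/2$.

For $s\in X$, the two values of $\int_x^{\As}\lambda_{s,e}$ differ by at least $\epsilon\,\delta(s)\int\phi$. Under one of the two models, any estimator errs by at least half this amount with probability at least $1/4$. \qed

\subsection{Proof of Theorem 4}

Let $R$ and $R'$ be age-free non-decreasing rules. Their \emph{product} updates the pair $(s,s')$ coordinatewise and is restricted to the attainable pairs. It is age-free, and it is non-decreasing in the lexicographic order. Every law in $\cM(R)\cup\cM(R')$ follows the product rule. By Theorem 1, every such law is separated at all ages under that rule.

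(i) If $P\in\cM(R)$ and $P'\in\cM(R')$ have the same window laws, then $d(P,P')=0$. By Lemma 3 and \eqref{lim}, they have the same intensities under the product rule. So $P=P'$.

(ii) We first construct the smallest rule, as in Nerode (1958). Let $P\in\cM(R)$. Each word $u$ has positive probability of being the word of $(0,a]$. So $P$ determines the intensity functions that apply after $u$. Call $u_1$ and $u_2$ equivalent if, for every word $u$, these functions agree after $u_1u$ and $u_2u$. The classes, with updates $[u]\mapsto[ue]$, form a rule $R_0$ that $P$ follows. Any age-free rule followed by $P$ maps onto $R_0$ through $\tau_u(1)\mapsto[u]$, and this map respects the updates. Thus $R_0$ has the fewest strata, and it is unique up to relabeling.

To see that $R_0$ is non-decreasing, suppose that $[uu_1u_2]=[u]$. In $R$, the stratum $s$ reached by the word $u(u_1u_2)^m$ is fixed by $\tau_{u_1u_2}$. Since $s\le\tau_{u_1}(s)\le\tau_{u_1u_2}(s)$, it is also fixed by $\tau_{u_1}$. As $s$ maps to $[u]$, we obtain $[uu_1]=[u]$. So $R_0$ has no cycles other than loops, and its strata can be numbered so that it is non-decreasing.

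Next we claim that
\begin{equation}\label{closed}
P\notin\cM(R')\quad\Longrightarrow\quad\inf_{P'\in\cM(R')}d(P',P)>0 .
\end{equation}
Suppose that $P^{(\nu)}\in\cM(R')$ and $d(P^{(\nu)},P)\to0$. Work with the product of $R$ and $R'$. Take two attainable pairs $(s_1,s')$ and $(s_2,s')$. Their values of $\gamma^{(\nu)}$ coincide, because $P^{(\nu)}$ follows $R'$. By Lemma 3, their values of $\gamma$ coincide at dyadic points. By \eqref{lim} and continuity, $\lambda_{s_1,e}=\lambda_{s_2,e}$ for every $e$. So the intensities of $P$ depend only on $s'$, and $P\in\cM(R')$. This proves \eqref{closed}.

Given the cohort sizes, $E\,d(\hat P,P)\le\max_kn_k^{-1/2}$. Hence $d(\hat P,P)=O_p(n^{-1/2})$. The first listed rule that $P$ follows is a labeling of $R_0$, and it is accepted with probability tending to one. Only finitely many rules precede it. By \eqref{closed}, all of them are rejected with probability tending to one. On the intersection of these events, the estimator coincides with the one for the known rule $R_0$.

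(iii) A nonempty record implies $N(\As)>0$, which gives the ``if'' part. Conversely, let $P$ and $P'$ have the same zero-truncated window laws. For each interval $I$ shorter than $w$, there is then a constant $\kappa_I>0$ such that $P'=\kappa_IP$ on the nonempty records of $I$. If $I$ and $I'$ overlap, the event that $I\cap I'$ contains an event shows that $\kappa_I=\kappa_{I'}$. So there is a single constant $\kappa$. By symmetry we may assume $\kappa\le1$.

Let $\tilde P$ follow $P$ with probability $\kappa$ and have no events otherwise. It has the same window laws as $P'$. It also belongs to $\cM$. Indeed, add to the rule of $P$ a new initial stratum for subjects with no event so far, with intensities
\[
\frac{\kappa P\{N(a)=0\}\,\lambda_{1,e}(a)}{1-\kappa+\kappa P\{N(a)=0\}},
\]
and keep the other intensities. By (i), $P'=\tilde P$. Finally, $\tilde P$ and $P$ have the same law given $N(\As)>0$. \qed

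\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Allman, E. S., Matias, C., \& Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37, 3099--3132.
\item Ayyer, A., Schilling, A., Steinberg, B., \& Thi\'ery, N. M. (2015). Markov chains, $\mathcal R$-trivial monoids and representation theory. \emph{International Journal of Algebra and Computation}, 25, 169--231.
\item Bolck, A., Croon, M., \& Hagenaars, J. (2004). Estimating latent structure models with categorical variables: One-step versus three-step estimators. \emph{Political Analysis}, 12, 3--27.
\item Brzozowski, J. A., \& Fich, F. E. (1980). Languages of $\mathcal R$-trivial monoids. \emph{Journal of Computer and System Sciences}, 20, 32--49.
\item Chen, A. A., Hu, X. J., \& Rosychuk, R. J. (2025). Stratified regression analysis of zero-truncated recurrent event data. arXiv:2505.02996.
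\item Chen, A. A., Hu, X. J., Rosychuk, R. J., \& Zeng, L. (2025). Analyzing zero-truncated recurrent events by stratified regression with time-varying coefficients. arXiv:2507.23060.
\item Cook, R. J., \& Lawless, J. F. (2007). \emph{The Statistical Analysis of Recurrent Events}. Springer.
\item Derman, C., \& Strauch, R. E. (1966). A note on memoryless rules for controlling sequential control processes. \emph{Annals of Mathematical Statistics}, 37, 276--278.
\item Friedman, J. (1990). On the road coloring problem. \emph{Proceedings of the American Mathematical Society}, 110, 1133--1135.
\item Heckman, J. J. (1981). The incidental parameters problem and the problem of initial conditions in estimating a discrete time--discrete data stochastic process. In C. F. Manski \& D. McFadden (Eds.), \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.
\item Hern\'andez-Herrera, G., Mori\~na, D., \& Navarro, A. (2022). Left-censored recurrent event analysis in epidemiological studies: A proposal for when the number of previous episodes is unknown. \emph{BMC Medical Research Methodology}, 22, 20.
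\item Hsu, D., Kakade, S. M., \& Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 78, 1460--1480.
\item Hu, X. J., \& Lawless, J. F. (1996). Estimation of rate and mean functions from truncated recurrent event data. \emph{Journal of the American Statistical Association}, 91, 300--310.
\item Hu, X. J., \& Rosychuk, R. J. (2016). Marginal regression analysis of recurrent events with coarsened censoring times. \emph{Biometrics}, 72, 1113--1122.
\item Nerode, A. (1958). Linear automaton transformations. \emph{Proceedings of the American Mathematical Society}, 9, 541--544.
\item Prentice, R. L., Williams, B. J., \& Peterson, A. V. (1981). On the regression analysis of multivariate failure time data. \emph{Biometrika}, 68, 373--379.
\item Ramlau-Hansen, H. (1983). Smoothing counting process intensities by means of kernel functions. \emph{Annals of Statistics}, 11, 453--466.
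\item Sch\"utzenberger, M. P. (1961). On the definition of a family of automata. \emph{Information and Control}, 4, 245--270.
\item Sharan, V., Kakade, S., Liang, P., \& Valiant, G. (2017). Learning overcomplete HMMs. arXiv:1711.02309.
\item van der Vaart, A. W., \& Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wieczy\'nski, P. (2026). Identifiability of finite-state $\epsilon$-machines from finite summaries. arXiv:2609.06735.
\end{list}

\end{document}
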